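\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathfrak H}
\newcommand{\ZZ}{\mathfrak Z}
\newcommand{\BB}{\mathfrak B}
\newcommand{\cA}{\mathcal A}
\newcommand{\Piop}{\boldsymbol\Pi}
\newcommand{\Jr}{\widehat J}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{Stationary Hodge--Laplace Control in Closed Hilbert Complexes\\
by Nearest-Point Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

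\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the existence, optimality and control-error theorems
of Bozorgnia, Holst, Kumar, Kungurtsev, Licht and Tsogtgerel for stationary
Hodge--Laplace control. The setting is theirs: a closed Hilbert complex, an
invertible period map, bounded control and observation operators, nonempty
closed convex admissible sets, and positive regularization. The state equation
is solved by substitution, and all three theorems are then read off from the
nearest-point map of a convex graph. Only the projection, Riesz and bounded
inverse theorems are used. When the continuous and discrete problems share
their admissible set, the control error bound needs neither uniform stability
nor an adjoint error term. The additional assertion of those authors about
discretized admissible sets fails in general. We give a counterexample and a
corrected estimate, which recovers the assertion for inactive constraints.
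\end{abstract}

\section{Introduction}

Finite element exterior calculus (FEEC) treats the scalar and vector
Laplacians, and their mixed discretizations, as instances of one problem on a
Hilbert complex. When the complex has cohomology, that problem determines a
field only up to a harmonic form. Bozorgnia, Holst, Kumar, Kungurtsev, Licht
and Tsogtgerel~\cite{source} make this form a controlled quantity. Their state
is
\[
  y=u+h,\qquad u\perp\HH^k,\qquad h\in\HH^k,\qquad \Piop h=Ga+c_0 ,
\]
where a distributed control $z$ drives $u$ through the mixed Hodge--Laplace
equation, and a vector $a$ of actuator values sets the periods $\Piop h$.

The main result of~\cite{source} on this problem has three parts: the optimal
control exists and is unique (Theorem~4.1 there), it is characterized by a weak
adjoint system (Theorem~4.2), and its discretization error is bounded by the
errors in the solution operators (Theorem~7.1). The argument starts from the
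inf-sup theorem of Arnold, Falk and Winther~\cite{AFW}. It continues with the
direct method for the first part, a Lagrangian for the second, and strong
convexity with uniform state, adjoint and period stability for the third.

We prove all three parts from the definitions, with two simplifications.
First, if a form is described by its closed part and its differential, the
state system is triangular. It can therefore be inverted by substitution, with
no inf-sup test function to construct and no estimate to carry out. Second, the
reduced objective is half the squared distance from the origin to a point of a
closed convex graph. Existence, the optimality condition and the error bound
are then the three elementary properties of a nearest point: it exists
uniquely, it satisfies an angle criterion, and it moves no farther than the
point being projected. Weak compactness, multiplier rules and the discrete
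adjoint equation do not enter, and the stability hypotheses drop out of the
control error bound.

We consider only the stationary linear problem, under
Assumption~\ref{ass:standing}. One statement has to be narrowed. Theorem~7.1
of~\cite{source} is formulated for a common admissible set, and we prove all
three of its inequalities. Its closing sentence adds that discretizing the
admissible set contributes the distance from the optimal control to the
discrete set. This can be false when constraints are active, and
Section~\ref{sec:controls} corrects it.

\subsection{Related Work}

The ingredients below are classical, and our contribution is the shorter route
through them. Well-posedness of the mixed problem is Theorem~3.1 of~\cite{AFW}.
Leopardi and Stern~\cite{LS} derive it from well-posedness of the Hodge--Dirac
problem. Closest to our Section~\ref{sec:forward} are Pauly~\cite{Pauly}, who
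builds a solution theory on the bounded inverses of the reduced differentials
and their adjoints, and Boon~\cite{Boon}, who splits the mixed problem into
seven positive definite problems solved in sequence. We use the same idea of
successive elimination, reduced to two applications of one representation
lemma.

The treatment of linear-quadratic control by variational inequalities and
transposition goes back to Lions~\cite{Lions}, and it is standard to view a
regularized least-squares problem as a projection; see~\cite{Mali} for an
instance in control. Variational discretization is due to Hinze~\cite{Hinze}.
The last step in the proof of Theorem~\ref{thm:error} is a geometric form of
his estimate, as presented in~\cite[Theorem~2.3]{HV}. Regarding an approximate
control as the exact solution of a perturbed problem is a device used
in~\cite{TV}. Proposition~\ref{prop:falk} is an estimate of the type introduced
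by Falk~\cite{Falk}.

\section{Background and the State Equation}

\subsection{Hilbert spaces and Hilbert complexes}

All spaces are real. Besides the Riesz representation theorem, we use two
textbook facts \cite[Corollary~2.7, Theorem~5.2, Proposition~5.3]{Brezis}.
\begin{itemize}
\item[(I)] A bounded linear bijection between Hilbert spaces has a bounded
inverse.
\item[(N)] If $\Gamma$ is a nonempty closed convex subset of a Hilbert space,
each point $\omega$ has a unique nearest point $N_\Gamma(\omega)$ in $\Gamma$.
A point $\omega_0\in\Gamma$ equals $N_\Gamma(\omega)$ if and only if
$\ip{\omega_0-\omega}{\omega_1-\omega_0}\ge0$ for all $\omega_1\in\Gamma$. The
map $N_\Gamma$ is $1$-Lipschitz.
\end{itemize}

A \textbf{closed Hilbert complex} is a sequence of Hilbert spaces $W^j$ and
closed, densely defined operators $d:V^j\subset W^j\to W^{j+1}$ such that each
range $\BB^{j}=dV^{j-1}$ is closed and lies in the kernel
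$\ZZ^j=\{v\in V^j:dv=0\}$. The domain $V^j$ is a Hilbert space in the graph
norm, but brackets between forms always denote the inner product of $W^j$. The
kernel $\ZZ^j$ is closed in $W^j$, and $P$ denotes the orthogonal projection
onto it. The \textbf{harmonic space} $\HH^k$ is the orthogonal complement of
$\BB^k$ in $\ZZ^k$, so that
\begin{equation}\label{eq:split}
  \ZZ^k=\BB^k\oplus\HH^k .
\end{equation}
We fix such a complex, a degree $k$, and a linear isomorphism
$\Piop:\HH^k\to\R^{b_k}$, the \textbf{period map}.

\subsection{Solution of the forward problem}\label{sec:forward}

\begin{lemma}[Coordinates]\label{lem:coord}
The map $v\mapsto(Pv,dv)$ is an isomorphism of $V^j$ onto
$\ZZ^j\times\BB^{j+1}$. Every bounded linear functional $\ell$ on $V^j$ is
represented by exactly one pair $(\zeta,\beta)\in\ZZ^j\times\BB^{j+1}$, in the
sense that
\[
  \ell(v)=\ip{\zeta}{v}+\ip{\beta}{dv}\qquad\forall v\in V^j .
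\]
\end{lemma}

\begin{proof}
The map is bounded. It is injective because $dv=0$ implies $v=Pv$, and
surjective because it sends $\zeta+w-Pw$ to $(\zeta,dw)$. Its target is a
Hilbert space, since $\BB^{j+1}$ is closed, so (I) applies. The second claim is
the Riesz theorem in that target, as $\ip{\zeta}{Pv}=\ip{\zeta}{v}$.
\end{proof}

For states $s=(\sigma,u,p,h)\in V^{k-1}\times V^k\times\HH^k\times\HH^k$ and
test vectors
$\theta=(\lambda,\mu,\nu,\xi)\in V^{k-1}\times V^k\times\HH^k\times\R^{b_k}$,
define a bounded operator $\cA$ from the first product space to the second by
\begin{equation}\label{eq:A}
  \ip{\cA s}{\theta}
  =\big[\ip{\sigma}{\lambda}-\ip{u}{d\lambda}\big]
  +\big[\ip{d\sigma+p}{\mu}+\ip{du}{d\mu}\big]
  +\big[\ip{u}{\nu}\big]+\big[-\xi\cdot\Piop h\big].
\end{equation}

\begin{proposition}[The state operator]\label{prop:state}
The operator $\cA$ has a bounded inverse.
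\end{proposition}

\begin{proof}
Write $Pu=u_\BB+u_\HH$ according to \eqref{eq:split}. By
Lemma~\ref{lem:coord}, a state is described by the independent coordinates
$P\sigma$, $d\sigma$, $u_\BB$, $u_\HH$, $du$, $p$, $h$. Set the four brackets
in \eqref{eq:A} equal to arbitrary bounded functionals $\ell_1(\lambda)$,
$\ell_2(\mu)$, $\ell_3(\nu)$, $\ell_4(\xi)$.

The fourth equation prescribes $h$ and the third prescribes $u_\HH$. The second
says that $(d\sigma+p,du)$ represents $\ell_2$, so by \eqref{eq:split} it
prescribes $d\sigma$, $p$ and $du$. Now $\sigma-P\sigma$ is known, since its
coordinates are $(0,d\sigma)$. As $\ip{u}{d\lambda}=\ip{u_\BB}{d\lambda}$, the
first equation says that $(P\sigma,-u_\BB)$ represents the known functional
$\ell_1-\ip{\sigma-P\sigma}{\cdot\,}$. The equations thus amount to assigning
each coordinate exactly once. Hence $\cA$ is bijective, and (I) applies.
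\end{proof}

Given $g\in W^k$ and $c\in\R^{b_k}$, the \textbf{state equation} is
\begin{equation}\label{eq:state}
  \ip{\cA s}{\theta}=\ip{g}{\mu}-\xi\cdot c\qquad\forall\theta .
\end{equation}
Its first three components are the mixed Hodge--Laplace problem with forcing
$g$, and its fourth is $\Piop h=c$. By Proposition~\ref{prop:state} it has the
unique solution $(\sigma,u,p)=Sg$, $h=Hc$, where $S$ and $H=\Piop^{-1}$ are
bounded linear maps.

\section{The Stationary Optimal Control Problem}

\begin{assumption}[Standing hypotheses]\label{ass:standing}
The complex is closed and $\Piop$ is an isomorphism. The spaces $Z$, $Y$,
$Y_\sigma$ are Hilbert spaces, and $B:Z\to W^k$, $O:V^k\to Y$,
$R:V^{k-1}\to Y_\sigma$, $G:\R^m\to\R^{b_k}$ are bounded and linear. The sets
$Z_\ad\subset Z$ and $A_\ad\subset\R^m$ are nonempty, closed and convex. The
weights satisfy $w_y,w_\sigma,w_\Pi\ge0$ and
$\gamma_0:=\min\{\alpha,\alpha_{\rm top}\}>0$.
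\end{assumption}

Observations that are bounded on $W^k$ and $W^{k-1}$ are a special case. Fix
$f\in W^k$, $c_0\in\R^{b_k}$ and targets $y_d\in Y$, $r_d\in Y_\sigma$,
$\pi_d\in\R^{b_k}$. The state of a control $x=(z,a)\in X:=Z\times\R^m$ is the
solution of \eqref{eq:state} with $g=f+Bz$ and $c=Ga+c_0$. The problem
of~\cite{source} is to minimize
\begin{equation}\label{eq:J}
\begin{aligned}
  \Jr(x)={}&\frac{w_y}{2}\norm{O(u+h)-y_d}^2
  +\frac{w_\sigma}{2}\norm{R\sigma-r_d}^2
  +\frac{w_\Pi}{2}|\Piop h-\pi_d|^2\\
  &+\frac{\alpha}{2}\norm{z}^2+\frac{\alpha_{\rm top}}{2}|a|^2
\end{aligned}
\end{equation}
over $X_\ad:=Z_\ad\times A_\ad$.

Collect the weighted misfits in
\begin{equation}\label{eq:e}
  e(x)=\big(\sqrt{w_y}\,(O(u+Hc)-y_d),\ \sqrt{w_\sigma}\,(R\sigma-r_d),\
  \sqrt{w_\Pi}\,(c-\pi_d)\big),
\end{equation}
where $(\sigma,u,p)=S(f+Bz)$ and $c=Ga+c_0$. This is a continuous affine map
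from $X$ to $\mathcal Y:=Y\times Y_\sigma\times\R^{b_k}$, and we call its
linear part $K$. With $Dx=(\sqrt\alpha\,z,\sqrt{\alpha_{\rm top}}\,a)$ and
$\Lambda(x)=(Dx,e(x))\in X\times\mathcal Y$,
\[
  \Jr(x)=\tfrac12\norm{\Lambda(x)}^2,\qquad \nabla\Jr(x)=D^2x+K^*e(x).
\]

\subsection{Existence and uniqueness}

\begin{theorem}[Existence and uniqueness]\label{thm:exist}
Under Assumption~\ref{ass:standing}, $\Jr$ has exactly one minimizer
$x^*=(z^*,a^*)$ in $X_\ad$, and the corresponding state is unique.
\end{theorem}

\begin{proof}
The set $\Gamma=\Lambda(X_\ad)$ is the graph of the continuous affine map
$e\circ D^{-1}$ over $DX_\ad$, so it is nonempty, closed and convex. An
admissible $x$ is optimal exactly when $\Lambda(x)=N_\Gamma(0)$. Since
$\Lambda$ is injective, there is exactly one such $x$.
Proposition~\ref{prop:state} determines its state.
\end{proof}

\subsection{Optimality conditions}

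Since $\Lambda(\tilde x)-\Lambda(x)=(D(\tilde x-x),K(\tilde x-x))$, the
criterion in (N) takes the following form. For $x\in X_\ad$, $\phi\in X$ and
$\rho\in\mathcal Y$,
\begin{equation}\label{eq:angle}
  \Lambda(x)=N_\Gamma(D^{-1}\phi,\rho)
  \quad\Longleftrightarrow\quad
  \ip{\nabla\Jr(x)-\phi-K^*\rho}{\tilde x-x}\ge0
  \quad\forall\tilde x\in X_\ad .
\end{equation}
The case $(\phi,\rho)=(0,0)$ is the variational inequality that characterizes
$x^*$.

\begin{theorem}[Weak optimality system]\label{thm:opt}
Under Assumption~\ref{ass:standing}, a control $x=(z,a)\in X_\ad$ with state
$(\sigma,u,p,h)$ is optimal if and only if some
$\theta=(\lambda,\mu,\nu,\xi)\in V^{k-1}\times V^k\times\HH^k\times\R^{b_k}$
satisfies
\begin{equation}\label{eq:adjoint}
\begin{aligned}
  \ip{\tau}{\lambda}+\ip{d\tau}{\mu}
    &=w_\sigma\ip{R\sigma-r_d}{R\tau},\\
  -\ip{v}{d\lambda}+\ip{dv}{d\mu}+\ip{v}{\nu}
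    &=w_y\ip{O(u+h)-y_d}{Ov},\\
  \ip{q}{\mu}&=0,\\
  -\xi\cdot\Piop\eta
    &=w_y\ip{O(u+h)-y_d}{O\eta}+w_\Pi(\Piop h-\pi_d)\cdot\Piop\eta
\end{aligned}
\end{equation}
for all $\tau\in V^{k-1}$, $v\in V^k$ and $q,\eta\in\HH^k$, together with
\begin{equation}\label{eq:vi}
  \ip{\alpha z+B^*\mu}{\tilde z-z}\ge0\quad\forall\tilde z\in Z_\ad,
  \qquad
  (\alpha_{\rm top}a-G^T\xi)\cdot(\tilde a-a)\ge0\quad\forall\tilde a\in A_\ad .
\end{equation}
\end{theorem}

\begin{proof}
For $s'=(\tau,v,q,\eta)$ put
$Ms'=(\sqrt{w_y}\,O(v+\eta),\sqrt{w_\sigma}\,R\tau,\sqrt{w_\Pi}\,\Piop\eta)$.
System \eqref{eq:adjoint} says that $\ip{\cA s'}{\theta}=\ip{Ms'}{e(x)}$ for
all $s'$. It therefore has the unique solution $\theta=(\cA^{-1})^*M^*e(x)$,
whether or not $x$ is optimal. Given $x'=(z',a')\in X$, let $s'$ solve
\eqref{eq:state} with $g=Bz'$ and $c=Ga'$. Then $Kx'=Ms'$, and
\[
  \ip{Kx'}{e(x)}=\ip{\cA s'}{\theta}=\ip{Bz'}{\mu}-\xi\cdot Ga' .
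\]
Thus $\nabla\Jr(x)=(\alpha z+B^*\mu,\ \alpha_{\rm top}a-G^T\xi)$. Because
$X_\ad$ is a product, \eqref{eq:vi} is equivalent to the inequality in
\eqref{eq:angle} with $(\phi,\rho)=(0,0)$.
\end{proof}

\section{Discretization}

\subsection{Error estimates}

Let $S_h:W^k\to V^{k-1}\times V^k\times W^k$ and $H_h:\R^{b_k}\to V^k$ be any
bounded linear maps. Replacing $S,H$ by $S_h,H_h$ in \eqref{eq:e} defines
$e_h$, and with it $K_h$, $\Lambda_h$, $\Gamma_h=\Lambda_h(X_\ad)$ and
$\Jr_h=\frac12\norm{\Lambda_h}^2$.

In FEEC, $S_h$ is the mixed solution operator of a finite-dimensional
subcomplex and $H_h$ is the inverse of its period map, both regarded as maps
into the continuous spaces. These are $\widetilde S_h$ and $\widetilde H_h$
in~\cite{source}. The discrete harmonic state has period vector $Ga+c_0$, so
$\Jr_h$ is the discrete reduced objective used there. Set
\[
  \varepsilon_h=\norm{S-S_h}+\norm{H-H_h}.
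\]
Here $V^{k-1}$ and $V^k$ carry their graph norms. If $O$ and $R$ are bounded
for the $W$-norms, those norms may be used instead, with the same proof. In
FEEC the choice does not affect $\norm{H-H_h}$, because $dH=dH_h=0$.

\begin{theorem}[Control error]\label{thm:error}
Under Assumption~\ref{ass:standing}, $\Jr_h$ has exactly one minimizer
$x_h^*=(z_h^*,a_h^*)$ in $X_\ad$, and
\begin{align}
  \gamma_0\norm{x^*-x_h^*}
    &\le\norm{\nabla\Jr(x_h^*)-\nabla\Jr_h(x_h^*)},\label{eq:err1}\\
  \norm{\nabla\Jr(x)-\nabla\Jr_h(x)}
    &\le C(1+\norm{x})(1+\varepsilon_h)\,\varepsilon_h
    \qquad\forall x\in X,\label{eq:err2}\\
  \norm{z^*-z_h^*}+|a^*-a_h^*|
    &\le\frac{C}{\gamma_0}(1+\sqrt{\gamma_0})(1+\norm{x^*})\,\varepsilon_h .
    \label{eq:err3}
\end{align}
The constant $C$ is independent of $S_h$, $H_h$, $\alpha$, $\alpha_{\rm top}$
and the admissible sets.
\end{theorem}

\begin{proof}
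The construction of $x^*$ and the equivalence \eqref{eq:angle} use only that
$e$ is continuous and affine, so they apply to $e_h$ as well. This gives
$x_h^*$ and its variational inequality. With
$\phi=\nabla\Jr(x_h^*)-\nabla\Jr_h(x_h^*)$, that inequality says
$\Lambda(x_h^*)=N_\Gamma(D^{-1}\phi,0)$, by \eqref{eq:angle}. Since
$\Lambda(x^*)=N_\Gamma(0)$ and $N_\Gamma$ is $1$-Lipschitz,
\begin{equation}\label{eq:lip}
  \sqrt{\gamma_0}\,\norm{x^*-x_h^*}\le\norm{\Lambda(x^*)-\Lambda(x_h^*)}
  \le\norm{D^{-1}\phi}\le\norm{\phi}/\sqrt{\gamma_0},
\end{equation}
which is \eqref{eq:err1}.

For any $x\in X$,
\begin{equation}\label{eq:defect}
  \nabla\Jr_h(x)-\nabla\Jr(x)=\phi_x+K_h^*\rho_x,\qquad
  \phi_x:=(K_h-K)^*e(x),\qquad \rho_x:=e_h(x)-e(x).
\end{equation}
By \eqref{eq:e},
\[
  \norm{\rho_x}\le\big(\sqrt{w_y}\,\norm{O}+\sqrt{w_\sigma}\,\norm{R}\big)
  \big(\norm{f+Bz}+|Ga+c_0|\big)\,\varepsilon_h .
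\]
The same bound with $f=0$ and $c_0=0$ gives $\norm{K_h-K}\le C\varepsilon_h$.
An operator has the same norm as its adjoint, so
$\norm{\phi_x}+\norm{\rho_x}\le C(1+\norm{x})\varepsilon_h$ and
$\norm{K_h^*}\le C(1+\varepsilon_h)$. This proves \eqref{eq:err2}.

Finally, by \eqref{eq:defect} and the discrete form of \eqref{eq:angle}, the
variational inequality for $x^*$ says
$\Lambda_h(x^*)=N_{\Gamma_h}(D^{-1}\phi_{x^*},\rho_{x^*})$. Comparing with
$\Lambda_h(x_h^*)=N_{\Gamma_h}(0)$ as in \eqref{eq:lip} gives
$\gamma_0\norm{x^*-x_h^*}\le\norm{\phi_{x^*}}+\sqrt{\gamma_0}\,\norm{\rho_{x^*}}$,
and \eqref{eq:err3} follows.
\end{proof}

\begin{remark}[Comparison with the original statement]
Inequality \eqref{eq:err1} is the first inequality of
\cite[Theorem~7.1]{source}. The uniform stability assumed there implies
$\sup_h\varepsilon_h<\infty$. On a bounded set containing the optimizers,
\eqref{eq:err2} then gives the second inequality of that theorem, and inserting
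it in \eqref{eq:err1} gives the third. The adjoint error term that appears in
both can be deleted. Estimate \eqref{eq:err3} shows further that the control
error is $O(\varepsilon_h)$ with no stability hypothesis and no prior bound on
$x_h^*$. As in~\cite{source}, a rate in the mesh size requires a separate
approximation estimate for $\varepsilon_h$.
\end{remark}

\subsection{Discretized admissible sets}\label{sec:controls}

It remains to examine the closing sentence of \cite[Theorem~7.1]{source}. Let
$x_h^*$ now minimize $\Jr_h$ over a nonempty closed convex set
$X_{\ad,h}=Z_{\ad,h}\times A_{\ad,h}$. According to that sentence, the control
error bound persists once $\dist(z^*,Z_{\ad,h})+\dist(a^*,A_{\ad,h})$ is added
to its right-hand side. No fixed multiple of this sum suffices in general, even
for a box intersected with a subspace.

\begin{example}[An active constraint]
Take a finite-dimensional complex as its own discretization, so that all
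operator errors vanish. Let $w_y=w_\sigma=w_\Pi=0$,
$\alpha=\alpha_{\rm top}=1$, $Z_\ad=Z_{\ad,h}=\{0\}$ and, for $t>0$,
\[
  A_\ad=\{a\in\R^3:a_1\ge1,\ a_3=1\},\qquad
  A_{\ad,h}=A_\ad\cap\operatorname{span}\{(1,t,1),\,(1+t^2,0,1)\}.
\]
Both problems minimize $\frac12|a|^2$, and $a^*=(1,0,1)$. The set $A_{\ad,h}$
is the ray from $(1,t,1)$ in the direction $(t^2,-t,0)$. These two vectors are
orthogonal, so $a_h^*=(1,t,1)$. Hence $|a^*-a_h^*|=t$, whereas
$\dist(a^*,A_{\ad,h})\le t^2$. The ratio is unbounded as $t\to0$.
\end{example}

\begin{proposition}[Corrected estimate]\label{prop:falk}
Let Assumption~\ref{ass:standing} hold, and let $L$ be the Lipschitz constant
of $\Lambda$. Suppose that $X_{\ad,h}\subset X_\ad$ or that $\nabla\Jr(x^*)=0$.
Then for every $\tilde x\in X_{\ad,h}$,
\[
  \norm{x^*-x_h^*}\le
  \frac{\norm{\nabla\Jr(x_h^*)-\nabla\Jr_h(x_h^*)}}{\gamma_0}
  +\bigg(\frac{L^2\norm{\tilde x-x^*}^2
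  +2\ip{\nabla\Jr(x^*)}{\tilde x-x^*}}{\gamma_0}\bigg)^{1/2}.
\]
\end{proposition}

\begin{proof}
Let $x^\circ$ minimize $\Jr$ over $X_{\ad,h}$. Inequality \eqref{eq:err1} for
that set bounds $\norm{x^\circ-x_h^*}$ by the first term. Expand both sides of
$\Jr(x^\circ)\le\Jr(\tilde x)$ using
\[
  \Jr(x)=\Jr(x^*)+\ip{\nabla\Jr(x^*)}{x-x^*}
  +\tfrac12\norm{\Lambda(x)-\Lambda(x^*)}^2 .
\]
Under either hypothesis $\ip{\nabla\Jr(x^*)}{x^\circ-x^*}\ge0$. Since
$\norm{\Lambda(x^\circ)-\Lambda(x^*)}^2\ge\gamma_0\norm{x^\circ-x^*}^2$, the
second term bounds $\norm{x^*-x^\circ}$.
\end{proof}

The first term is estimated by \eqref{eq:err2}. If the constraints are
inactive, meaning that $\nabla\Jr(x^*)=0$, the best choice of $\tilde x$ turns
the second term into $L\gamma_0^{-1/2}\dist(x^*,X_{\ad,h})$, and the assertion
of~\cite{source} holds. This covers interior optima, which are the only ones
reported in the stationary experiments of that paper.

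\section{Conclusion}

Under Assumption~\ref{ass:standing}, the stationary theory rests on two facts.
The state operator is triangular in the coordinates $(Pv,dv)$, and the optimal
control corresponds to the point of a convex graph nearest the origin. The
structure of the complex is used only in the first. The second gives
existence, uniqueness and the optimality system, and moving the projected point
gives the error bounds for a common admissible set. When that set is also
discretized and constraints are active, the estimate needs an additional term,
such as the gradient term of Proposition~\ref{prop:falk}.

\begin{thebibliography}{10}

\bibitem{AFW}
D.~N. Arnold, R.~S. Falk, and R.~Winther.
\newblock Finite element exterior calculus: from Hodge theory to numerical
stability.
\newblock {\em Bull. Amer. Math. Soc.}, 47(2):281--354, 2010.

\bibitem{Boon}
W.~M. Boon.
\newblock Solvers for mixed finite element problems using Poincar\'e operators
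based on spanning trees.
\newblock arXiv:2410.08830, 2024.

\bibitem{source}
F.~Bozorgnia, M.~Holst, A.~Kumar, V.~Kungurtsev, M.~Licht, and G.~Tsogtgerel.
\newblock Optimal control in Hilbert complex spaces with finite element
exterior calculus.
\newblock arXiv:2608.25266, 2026.

\bibitem{Brezis}
H.~Brezis.
\newblock {\em Functional Analysis, Sobolev Spaces and Partial Differential
Equations}.
\newblock Springer, 2011.

\bibitem{Falk}
R.~S. Falk.
\newblock Error estimates for the approximation of a class of variational
inequalities.
\newblock {\em Math. Comp.}, 28(128):963--971, 1974.

\bibitem{Hinze}
M.~Hinze.
\newblock A variational discretization concept in control constrained
optimization: the linear-quadratic case.
\newblock {\em Comput. Optim. Appl.}, 30(1):45--61, 2005.

\bibitem{HV}
M.~Hinze and M.~Vierling.
\newblock Variational discretization and semi-smooth Newton methods;
implementation, convergence and globalization in PDE constrained optimization
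with control constraints.
\newblock arXiv:0912.0488, 2009.

\bibitem{LS}
P.~Leopardi and A.~Stern.
\newblock The abstract Hodge--Dirac operator and its stable discretization.
\newblock {\em SIAM J. Numer. Anal.}, 54(6):3258--3279, 2016.

\bibitem{Lions}
J.-L. Lions.
\newblock {\em Optimal Control of Systems Governed by Partial Differential
Equations}.
\newblock Springer, 1971.

\bibitem{Mali}
O.~Mali.
\newblock Error estimates for a certain class of elliptic optimal control
problems.
\newblock arXiv:1410.8348, 2014.

\bibitem{Pauly}
D.~Pauly.
\newblock Solution theory, variational formulations, and functional
a posteriori error estimates for general first order systems with applications
to electro-magneto-statics and more.
\newblock arXiv:1611.02993, 2016.

\bibitem{TV}
F.~Tr\"oltzsch and S.~Volkwein.
\newblock POD a-posteriori error estimates for linear-quadratic optimal control
problems.
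\newblock {\em Comput. Optim. Appl.}, 44(1):83--115, 2009.

\end{thebibliography}

\end{document}
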